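\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\C}{{\mathbf C}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}
\newcommand{\I}{{\rm I}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Mat}{{\rm M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Capacity of Compound Block Gaussian Channels at All Signal-to-Noise Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiantenna channels whose $dN\times dN$ matrix is a sum of products of circularly symmetric block Gaussian matrices, with $q$ factors in all and arbitrary correlation between blocks. Diaz and P\'erez-Abreu showed that, at a fixed power, the capacity per antenna converges to a quantity defined by free probability. We prove that, for $N\geq d(2q+1)$, the total ergodic capacity is within $K\log N$ nats of its free approximation. The constant $K$, which is not explicit, depends only on $d$ and $q$. Thus the bound is uniform in the signal-to-noise ratio and in the correlations. We also prove such a bound for the outage capacity at outage probability $N^{-a}$, with $K$ depending on $a$ as well, and there the order $\log N$ is optimal. The ergodic bound is optimal up to the factor $\log N$. The results allow block-scalar means, repeated factors and noise forwarded by relays.
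\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} Telatar's analysis of the Rayleigh channel \cite{Te99}, it has been customary to replace the capacity of a multiantenna system by its limit as the number of antennas grows. Such approximations are now available for non-separable correlation \cite{RF08,LGX16,Zh26} and for relay and double-scattering channels \cite{HCD11}. They are often evaluated at high signal-to-noise ratio (SNR), for instance to obtain a multiplexing gain or a power offset \cite{LTV05}. This requires exchanging the limit in the SNR with the limit in the dimension.

Diaz and P\'erez-Abreu \cite{DP17} considered $dN\times dN$ channel matrices $H_{dN}$ whose law is invariant under right multiplication by $\I_d\otimes U$ for every unitary $U$. They showed that some input covariance of the form $\frac PN\Phi\otimes\I_N$ is optimal, a fact that Diaz extended to other symmetry groups in \cite{Di16}. Their asymptotic capacity theorem \cite[Theorem 2]{DP17} shows that if, in addition, the blocks of $H_{dN}/\sqrt N$ converge in $*$-distribution to the entries of an operator matrix $\mathbf H$, then
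\begin{equation}
\label{eq:DP}
C(H_{dN})=dN\,C(\mathbf H)+o(N).
\end{equation}
Here $C(\mathbf H)$ is a maximum over $d\times d$ covariance matrices. Their main application is to compound channels, which are sums of products of independent block Gaussian matrices. In \eqref{eq:DP} the power $P$ and the correlations are fixed.

At bounded SNR, much better error terms are known for Gaussian models. Hachem et al.\ \cite{HKLNP08} obtained the error $O(1/N)$ for the mutual information of the Kronecker model. The same order holds for smooth spectral statistics of polynomials in Gaussian matrices \cite{HT05,Pa23}, and Bandeira et al.\ \cite{BBH23} gave non-asymptotic bounds for general Gaussian matrices. At a fixed SNR, the $O(1/N)$ estimates are sharper than ours. However, the constants in these general bounds grow with the SNR.

At high SNR the capacity depends on the smallest singular values of the channel, which convergence in $*$-distribution does not control. The same obstacle appears in the study of the eigenvalues of non-selfadjoint polynomials in random matrices. There it was overcome by Cook et al.\ \cite{CGH22} in degree two, and recently by Han \cite{Ha26a,Ha26b} and Collins et al.\ \cite{CKMYZ26} in every degree. Their convergence theorems concern a fixed polynomial and identify its log-determinant up to $o(N)$. Their least singular value bounds have constants that depend on the coefficients. In a capacity problem, the power and the input covariance are among the coefficients.

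In this paper we prove that a compound channel with $q$ factors satisfies
\begin{equation}
\label{eq:Intro}
|C(H_{dN})-dN\,C(\mathbf H)|\leq K(d,q)\log N
\end{equation}
for every $N\geq d(2q+1)$, every $P>0$ and every choice of the block correlations. The input covariance designed from the free model loses at most the same amount. A similar bound holds for the outage capacity, even though the reduction to block covariances is not available for that problem. We work in a larger class, called polynomial channels, which includes amplify-and-forward relays. To our knowledge, these are the first bounds of order $\log N$ for general compound channels that are uniform in the SNR.

Some restriction on the model is needed, as is some lower bound on $N$ (Remark~\ref{Rem}). We do not treat non-Gaussian factors, or polynomials that involve both a matrix and its adjoint. We do not know whether $\log N$ can be replaced by a constant in \eqref{eq:Intro}.

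The proof has two parts. First we interpolate between the Gaussian model and the free one along a Brownian motion. Interpolations of this kind appear in \cite{CGP22,Pa23,WLZ26}. The new point is that the error in the interpolation is the trace of a quadratic form of bounded rank, whose norm can be bounded with no stability assumption on the Dyson equation. Second, we show that a bounded number of extra rows and columns compensates for the few very small singular values that may remain. To make this uniform we use Gurvits' operator scaling \cite{Gu04}, which Mai and Speicher \cite{MS24} applied to free determinants, and a theorem of Derksen and Makam \cite{DM17}. The algebra generated by the coefficients enters here, as it does in a different way in \cite{Ha26a}.

The results are stated in Section~\ref{Sec:Main} and applied in Section~\ref{Sec:Appl}. Appendix~\ref{App:Notation} lists the notation, Appendix~\ref{App:Proofs} contains the proofs, and Appendix~\ref{App:Tools} states the published results (F1)--(F6) on which they rely.

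\section{Main results}
\label{Sec:Main}

\subsection{Polynomial channels}

Let $G=(G_1,\dots,G_g)$ be independent $N\times N$ Ginibre matrices, that is, matrices with i.i.d.\ circularly symmetric Gaussian entries of variance $1/N$. Let $c=(c_1,\dots,c_g)$ be a free circular family of variance one in a tracial $W^*$-probability space $(\mathcal A,\varphi)$. A \emph{pencil of size $D$} is an expression
\begin{equation*}
L(X)=A_0\otimes 1+\sum_{i=1}^gA_i\otimes X_i,\qquad A_0,\dots,A_g\in\Mat_D .
\end{equation*}
It can be evaluated at matrices of any size or at operators. The number $g$ is arbitrary.

\begin{definition}
Let $h$ and $f$ be sums of products of pencils of size $d$, with at most $q$ factors in $h$ and $f$ together. The sum $f$ may be empty. The associated \emph{polynomial channel of type $(d,q)$} is
\begin{equation*}
y=Hx+Fn'+n,\qquad H=\sqrt N\,h(G),\qquad F=f(G),
\end{equation*}
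where $n$ and $n'$ are standard complex Gaussian vectors and $x,n,n',G$ are independent.
\end{definition}

The receiver knows $G$, the transmitter knows only its law, and the input power is at most $P$. For $Q\in\mathcal Q_{dN}$, the set of covariance matrices of trace one, put
\begin{equation*}
\iota_N(Q)=\log\det(\I+FF^*+PHQH^*)-\log\det(\I+FF^*).
\end{equation*}
The ergodic capacity and the $\delta$-outage capacity are
\begin{equation*}
C_N=\max_{Q\in\mathcal Q_{dN}}\E\,\iota_N(Q),\qquad
C_{N,\delta}=\sup\{R:\ \Prob(\iota_N(Q)<R)\leq\delta\text{ for some }Q\in\mathcal Q_{dN}\}.
\end{equation*}

\begin{definition}
Let $\mathbf H=h(c)$, $\mathbf F=f(c)$ and $\tau=\tr\otimes\varphi$. The \emph{free capacity} is $C_\infty=\max_{\Phi\in\mathcal Q_d}\iota_\infty(\Phi)$, where
\begin{equation*}
\iota_\infty(\Phi)=\tau\log(1+\mathbf F\mathbf F^*+P\mathbf H\Phi\mathbf H^*)-\tau\log(1+\mathbf F\mathbf F^*).
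\end{equation*}
\end{definition}

When $f=0$, the quantities $C_N$ and $C_\infty$ are $C(H_{dN})$ and $C(\mathbf H)$ of \cite{DP17}. We write $Q_\Phi=\frac1N\Phi\otimes\I_N$, and $\Phi_0$ denotes any maximizer of $\iota_\infty$.

\subsection{Ergodic and outage capacity}

\begin{theorem}
\label{Thm:Ergodic}
For all $d,q\geq1$ there is $K=K(d,q)$ such that, for every polynomial channel of type $(d,q)$, every $P>0$ and every $N\geq d(2q+1)$,
\begin{equation*}
|C_N-dN\,C_\infty|\leq K\log N,\qquad 0\leq C_N-\E\,\iota_N(Q_{\Phi_0})\leq K\log N .
\end{equation*}
Moreover, for every $\Phi\in\mathcal Q_d$,
\begin{equation}
\label{eq:EachPhi}
\E\,|\iota_N(Q_\Phi)-dN\iota_\infty(\Phi)|\leq K\log N .
\end{equation}
\end{theorem}

In particular, the power and all the coefficients may depend on $N$ in any way.

For outage, the usual concavity argument no longer reduces the optimization to the matrices $Q_\Phi$. The next theorem shows that little is lost by using $Q_{\Phi_0}$ anyway.

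\begin{theorem}
\label{Thm:Outage}
For all $d,q,a\geq1$ there is $K=K(d,q,a)$ such that, under the hypotheses of Theorem~\ref{Thm:Ergodic},
\begin{align}
\label{eq:Direct}
\Prob\big(\iota_N(Q_{\Phi_0})<dN\,C_\infty-K\log N\big)&\leq N^{-a},\\
\label{eq:Converse}
\Prob\big(\iota_N(Q)>dN\,C_\infty+K\log N\big)&\leq N^{-a}\quad\text{for every }Q\in\mathcal Q_{dN}.
\end{align}
Consequently $|C_{N,\delta}-dN\,C_\infty|\leq K\log N$ whenever $N^{-a}\leq\delta<1-N^{-a}$.
\end{theorem}

Telatar's channel already shows that the order in Theorem~\ref{Thm:Outage} is optimal, and that the uniform gap in Theorem~\ref{Thm:Ergodic} does not tend to zero.

\begin{proposition}
\label{Prop:Sharp}
Let $d=1$, $h(X)=X_1$ and $f=0$, and fix $a\geq1$. As $N\to\infty$,
\begin{equation*}
\lim_{P\to\infty}(C_N-NC_\infty)=\tfrac12+o(1),\qquad
\liminf_{P\to\infty}(NC_\infty-C_{N,N^{-a}})\geq(a-o(1))\log N .
\end{equation*}
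\end{proposition}

\begin{remark}
\label{Rem}
The hypotheses of \cite[Theorem 2]{DP17} alone give no bound that is uniform in $P$. For a Haar unitary $U_N$, the matrix $\sqrt N\diag(0,1,\dots,1)U_N$ satisfies them with $d=1$ and $\mathbf H$ unitary. Its capacity is $(N-1)\log(1+P)$, whereas $NC(\mathbf H)=N\log(1+P)$.

The threshold on $N$ must also grow with the type. The commutator vanishes for $N=1$, and the standard polynomial of degree $2N$ vanishes on $N\times N$ matrices \cite{AL50}. For such $h$ we have $C_N=0$. But $h(c)\neq0$, because distinct words in $c$ are orthonormal, so $C_\infty\to\infty$ as $P\to\infty$.
\end{remark}

\subsection{Determinants of Gaussian pencils}

For a pencil $L$ and $\epsilon>0$, define
\begin{equation*}
\Lambda_\epsilon(L)=(\Tr\otimes\varphi)\log\big(\epsilon^2+L(c)L(c)^*\big),\qquad\Lambda(L)=\inf_{\epsilon>0}\Lambda_\epsilon(L).
\end{equation*}
Thus $\Lambda(L)$ is $2D$ times the logarithm of the Fuglede--Kadison determinant of $L(c)$. Both capacity theorems rest on the following estimate.

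\begin{theorem}
\label{Thm:Pencil}
Let $N\geq D\geq2$ and $a\geq1$. Let $L$ be a pencil of size $D$, and put $u=\log|\det L(G)|^2$. If $\Lambda(L)=-\infty$, then $\det L(G)=0$ almost surely. Otherwise
\begin{equation*}
\E\,|u-N\Lambda(L)|\leq K(D)\log N,\qquad\Prob\big(|u-N\Lambda(L)|>K(D,a)\log N\big)\leq N^{-a}.
\end{equation*}
The constants depend neither on $g$ nor on $A_0,\dots,A_g$.
\end{theorem}

\section{Applications}
\label{Sec:Appl}

\subsection{Compound channels and relays}

By the construction in \cite[Section III-A]{DP17}, a block Gaussian matrix with any covariance mapping has the form $\sqrt N\,L(G)$, where $L$ is a pencil of size $d$ with $A_0=0$. Hence block Gaussian channels have type $(d,1)$. A compound channel with $q$ factors, normalized so that $H/\sqrt N$ has a limit, has type $(d,q)$, and Theorem~\ref{Thm:Ergodic} gives \eqref{eq:Intro}. Our factors may also share variables and have block-scalar means $A_0\otimes\I_N$.

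An amplify-and-forward relay with gain $\Gamma\otimes\I_N$ and a direct link corresponds to $h=L_3+L_2\Gamma L_1$ and $f=L_2\Gamma$. It has type $(d,6)$, so the bounds are uniform over all gains $\Gamma\in\Mat_d$.

The two limits mentioned in the Introduction can now be exchanged. Suppose that $C_\infty=S\log P+\beta+o(1)$ as $P\to\infty$. Then, for each $N\geq d(2q+1)$, the multiplexing gain $\lim_{P\to\infty}C_N/\log P$ is exactly $dNS$. Moreover, every limit point of $C_N/(dN)-S\log P$ lies within $K(\log N)/N$ of $\beta$.

\subsection{Block Gaussian mixture channels}

In these channels the $(i,j)$ block of a block Gaussian matrix is multiplied by $\alpha_{i,j}$, where $\alpha$ is an independent $d\times d$ random matrix. Their asymptotic analysis was left open in \cite[Section III-C]{DP17}, where it is shown that some $Q_\Phi$ is optimal.

Assume that $\E\log(1+\|\alpha\|)<\infty$, so that the capacity is finite. Given $\alpha$, the channel has type $(d,1)$, with a free functional $\iota^\alpha_\infty$. The constant in \eqref{eq:EachPhi} does not depend on $\alpha$. Averaging over $\alpha$ and maximizing over $\Phi$ therefore gives
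\begin{equation*}
\Big|C(H_{dN})-dN\max_{\Phi\in\mathcal Q_d}\E\,\iota^\alpha_\infty(\Phi)\Big|\leq K(d)\log N\qquad(N\geq3d,\ P>0).
\end{equation*}

\subsection{Eigenvalues of polynomials in Ginibre matrices}

Let $p$ be a sum of products of scalar pencils with $q$ factors in all. By the identity \eqref{eq:Chain} below, $z-p$ is the Schur complement of a unipotent triangular block in a pencil $L_z$ of size $q+1$. Hence $\det L_z(G)=\det(z-p(G))$, and (F3) gives $\Lambda(L_z)=\varphi\log|z-p(c)|^2$.

The eigenvalue distribution $\mu_N$ of $p(G)$ is $\frac1{4\pi N}\Delta_z\log|\det L_z(G)|^2$. The Brown measure $\mu$ of $p(c)$ is $\frac1{4\pi}\Delta_z\Lambda(L_z)$. So for $N\geq q+1$ and $\phi\in C^2_c(\C)$, Theorem~\ref{Thm:Pencil} yields
\begin{equation*}
\E\Big|\int\phi\,{\rm d}\mu_N-\int\phi\,{\rm d}\mu\Big|\leq K(q)\,\|\Delta\phi\|_{L^1}\frac{\log N}{N}.
\end{equation*}
This is a rate of convergence in \cite[Theorem 1.2]{Ha26a}, uniform in the coefficients of $p$.

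\appendices

\section{Notation}
\label{App:Notation}

\begin{itemize}
\item[--] $\Mat_n$: the complex $n\times n$ matrices;
\item[--] $\mathcal Q_n$: the positive semidefinite matrices in $\Mat_n$ of trace one;
\item[--] $\Tr$, $\tr$, $\Tr_N$: the trace, the normalized trace, and the partial trace from $\Mat_D\otimes\Mat_N$ to $\Mat_D$;
\item[--] $\|\cdot\|$, $\|\cdot\|_2$: the operator and Hilbert--Schmidt norms;
\item[--] $\sigma_k(M)$: the $k$th largest singular value of $M$;
\item[--] $E_{a,b}$: a matrix unit; $\ii$: the imaginary unit;
\item[--] $K$: a constant that may change from line to line and depends only on $D$, and on $a$ where $a$ is present.
\end{itemize}
Logarithms are natural.

\section{Proofs of the main results}
\label{App:Proofs}

\subsection{Interpolation with the free model}

Fix $N$ and $A_1,\dots,A_g\in\Mat_D$, and write $A(Z)=\sum_{i=1}^gA_i\otimes Z_i$. The tuples $Z\in\Mat_N^g$ form a real Euclidean space with $|Z|^2=\sum_i\|Z_i\|_2^2$. Let $(Z^{(k)})_k$ be its orthonormal basis of tuples with a single nonzero entry, equal to $1$ or $\ii$. For free standard semicircular variables $\mathbf s_k$, put $\mathbf c=(2N)^{-1/2}\sum_kZ^{(k)}\otimes\mathbf s_k$. For $M\in\Mat_{DN}$, $s\geq0$ and $\epsilon>0$, define
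\begin{equation*}
\Psi_\epsilon(s,M)=(\Tr\otimes\varphi)\log(\epsilon^2+\mathbf Y\mathbf Y^*),\qquad\mathbf Y=M+\sqrt s\,A(\mathbf c),
\end{equation*}
and let $\Psi_0=\inf_\epsilon\Psi_\epsilon$. By (F1), $\mathbf c$ is a free circular family. Therefore
\begin{equation}
\label{eq:Ends}
\Psi_\epsilon(0,M)=\log\det(\epsilon^2+MM^*),\qquad\Psi_\epsilon(1,A_0\otimes\I_N)=N\Lambda_\epsilon(L).
\end{equation}
The function $\Psi_\epsilon$ is continuous, and it is smooth for $s>0$. We write $\nabla\Psi_\epsilon$ and $\Delta\Psi_\epsilon$ for the gradient and the Laplacian of $Z\mapsto\Psi_\epsilon(s,M+A(Z))$ at $Z=0$.

\begin{lemma}
\label{Lem:PDE}
For all $\epsilon,s>0$ and all $M$,
\begin{gather}
\label{eq:ds}
0\leq\partial_s\Psi_\epsilon\leq\min\Big\{\frac{DN}s,\ \frac N{\epsilon^2}\sum_{i=1}^g\|A_i\|_2^2\Big\},\\
\label{eq:Heat}
|\nabla\Psi_\epsilon|^2\leq\frac{4D^2N}s,\qquad\Big|\frac1{4N}\Delta\Psi_\epsilon-\partial_s\Psi_\epsilon\Big|\leq\frac{2D^3}s .
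\end{gather}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: derivatives.} Write $\check B=\left(\begin{smallmatrix}0&B\\-B^*&0\end{smallmatrix}\right)$. Put $B_k=A(Z^{(k)})$ and $S_k=-\ii\sqrt{s/(2N)}\,\check B_k$. Then $S_k$ is selfadjoint and $\check{\mathbf Y}=\check M+\ii\sum_kS_k\otimes\mathbf s_k$. For a $2\times2$ block matrix $Y\in\Mat_{2DN}$, summation over the matrix units gives
\begin{equation}
\label{eq:Theta}
\Theta(Y):=\sum_kS_kYS_k=\frac sN\diag\Big(\sum_iA_i(\Tr_NY_{22})A_i^*,\ \sum_iA_i^*(\Tr_NY_{11})A_i\Big)\otimes\I_N .
\end{equation}
Let $\mathcal D=(\Mat_D\oplus\Mat_D)\otimes\I_N$. The map $\Theta$ takes values in $\mathcal D$ and vanishes on the orthogonal complement of $\mathcal D$.

Let $J=({\rm id}\otimes\varphi)(\epsilon+\check{\mathbf Y})^{-1}$. Its two diagonal blocks lie between $0$ and $1/\epsilon$. By (F2),
\begin{equation}
\label{eq:Dyson}
J^{-1}=\epsilon+\check M+\Theta(J).
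\end{equation}
The skew-adjoint operator $\check{\mathbf Y}$ has a symmetric distribution, so $\Psi_\epsilon=(\Tr\otimes\varphi)\log(\epsilon+\check{\mathbf Y})$. Since $\partial_s\check{\mathbf Y}=(\check{\mathbf Y}-\check M)/(2s)$,
\begin{equation}
\label{eq:dsFormula}
2s\,\partial_s\Psi_\epsilon=\Tr\big(\I-J(\epsilon+\check M)\big)=\Tr\big(J\Theta(J)\big).
\end{equation}
With \eqref{eq:Theta}, this gives $0\leq\partial_s\Psi_\epsilon\leq N\epsilon^{-2}\sum_i\|A_i\|_2^2$. For directions $Z,Z'$, with $B=A(Z)$ and $B'=A(Z')$, we also have
\begin{equation}
\label{eq:Derivs}
\partial_Z\Psi_\epsilon=\Tr(\check BJ),\qquad\partial_Z\partial_{Z'}\Psi_\epsilon=\Tr(\check B'\partial_ZJ),\qquad\partial_ZJ=-J(\check B+e_Z)J,
\end{equation}
where $e_Z=\Theta(\partial_ZJ)$. Since $\Theta(J)$ is selfadjoint for every $M$, the map $Z\mapsto e_Z$ is real linear with values in the selfadjoint part of $\mathcal D$. That space has real dimension $2D^2$.

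\emph{Step 2: normalization.} At the point under consideration, write $\Omega=\epsilon+\Theta(J)=\diag(U,V)\otimes\I_N$, a positive definite matrix. Replace $A_i$ by $U^{-1/2}A_iV^{-1/2}$. Multiply $\check M$, $\check B$, $\check B'$, $S_k$ and $e_Z$ on both sides by $\Omega^{-1/2}$, and multiply $J$ and $\partial_ZJ$ on both sides by $\Omega^{1/2}$. This preserves \eqref{eq:Theta}, \eqref{eq:Derivs}, the relation $e_Z=\Theta(\partial_ZJ)$ and the number $\Tr(J\Theta(J))$. In the new variables,
\begin{equation*}
J=(\I+\check M)^{-1},\qquad0\leq\Theta(J)\leq\I .
\end{equation*}
The matrix $R=JJ^*=(\I-\check M^2)^{-1}\leq\I$ is block diagonal, and it is the block diagonal part of $J$. Thus $\Theta(R)=\Theta(J)\leq\I$ and $\Tr(J\Theta(J))\leq2DN$. This completes the proof of \eqref{eq:ds}.

Let $T_i=\check A_i\otimes\I_N$. By \eqref{eq:Theta}, $\sum_i\|T_iJ\|_2^2=s^{-1}\Tr\Theta(R)\leq2DN/s$. Moreover $\check B=\sum_i\diag(\I_D\otimes Z_i,\I_D\otimes Z_i^*)\,T_i$. The Cauchy--Schwarz inequality now gives
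\begin{equation}
\label{eq:Frame}
\|\check BJ\|_2^2\leq\frac{2DN}s|Z|^2,\qquad|\Tr(\check BJ)|^2\leq\frac{4D^2N}s|Z|^2 .
\end{equation}
The second inequality is the gradient bound.

\emph{Step 3: the Hessian.} Let $\Pi$ be the orthogonal projection of $\Mat_{2DN}$ onto the subspace $J^*\mathcal D$. We claim that
\begin{equation}
\label{eq:Contraction}
\|\Theta(JY)J\|_2\leq\|\Pi Y\|_2\quad\text{for every }Y .
\end{equation}
If $Y\perp J^*\mathcal D$, then $JY\perp\mathcal D$ and $\Theta(JY)=0$. So we may assume that $Y=\Pi Y$. We have $\Theta(JY)=\sum_k(S_kJ)(YS_k)$ and $\sum_k(S_kJ)(S_kJ)^*=\Theta(R)\leq\I$. Hence $\Theta(JY)^*\Theta(JY)\leq\Theta(Y^*Y)$, and
\begin{equation*}
\|\Theta(JY)J\|_2^2\leq\Tr\big(R\,\Theta(Y^*Y)\big)=\Tr\big(\Theta(R)Y^*Y\big)\leq\|Y\|_2^2 .
\end{equation*}
This proves the claim.

Take $Y=-(\check B+e_Z)J$, so that $\partial_ZJ=JY$ and $e_Z=\Theta(JY)$. The matrix $\check B$ is block off-diagonal, so
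\begin{equation}
\label{eq:Orth}
\Tr(\check BRe)=0\quad\text{for all }e\in\mathcal D.
\end{equation}
In particular $\check BJ\perp e_ZJ$. Together with \eqref{eq:Contraction}, this gives
\begin{equation*}
\|Y\|_2^2=\|\check BJ\|_2^2+\|e_ZJ\|_2^2\leq\|\check BJ\|_2^2+\|\Pi Y\|_2^2,
\end{equation*}
that is, $\|Y-\Pi Y\|_2\leq\|\check BJ\|_2$. By \eqref{eq:Orth} again, $\Tr(\check BJ\,\Pi Y)=0$. Therefore
\begin{equation}
\label{eq:Hess}
|\partial_Z^2\Psi_\epsilon|=\big|\Tr\big(\check BJ(Y-\Pi Y)\big)\big|\leq\|\check BJ\|_2^2 .
\end{equation}

Consider the real symmetric bilinear form
\begin{equation*}
\mathfrak q(Z,Z')=\partial_Z\partial_{Z'}\Psi_\epsilon+\Re\Tr(\check B'J\check BJ)=-\Re\Tr(\check B'Je_ZJ).
\end{equation*}
The second expression shows that its rank is at most $2D^2$. The first, with \eqref{eq:Frame} and \eqref{eq:Hess}, shows that its eigenvalues have modulus at most $4DN/s$. So its trace has modulus at most $8D^3N/s$. On the other hand, by \eqref{eq:Theta} and \eqref{eq:dsFormula}, that trace equals
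\begin{equation*}
\Delta\Psi_\epsilon-\frac{2N}s\Tr\big(\Theta(J)J\big)=\Delta\Psi_\epsilon-4N\partial_s\Psi_\epsilon .
\end{equation*}
This proves \eqref{eq:Heat}.
\end{IEEEproof}

\begin{lemma}
\label{Lem:Ito}
Let $M\in\Mat_{DN}$, $\epsilon,s,x>0$, $0<t\leq1$ and $\ell=\log(1+1/s)$. With probability at least $1-2\exp(-x^2/(4D^2\ell))$,
\begin{equation}
\label{eq:Ito}
\big|\Psi_\epsilon(s,M+\sqrt t\,A(G))-\Psi_\epsilon(s+t,M)\big|\leq2D^3\ell+x .
\end{equation}
For $\ell=\log(N+1)$, the same probability bound holds for the event
\begin{equation}
\label{eq:Upper}
\log|\det(M+A(G))|^2\leq\Psi_0(1,M)+D+2D^3\ell+x .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z_r$ be a Brownian motion in $\Mat_N^g$ whose real coordinates have variance $r/(2N)$. Then $Z_t$ has the law of $\sqrt t\,G$. Apply It\^o's formula to $\Psi_\epsilon(s+t-r,M+A(Z_r))$ for $0\leq r\leq t$. By \eqref{eq:Heat}, the total drift has modulus at most $2D^3\ell$, and the martingale part has quadratic variation at most $2D^2\ell$. The exponential martingale inequality gives \eqref{eq:Ito}.

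Now take $t=1$ and $s=1/N$. By \eqref{eq:Ends} and \eqref{eq:ds}, the left side of \eqref{eq:Upper} is at most $\Psi_\epsilon(s,M+A(G))$, and $\Psi_\epsilon(1+s,M)\leq\Psi_\epsilon(1,M)+D$. This gives \eqref{eq:Upper} with $\Psi_\epsilon$ in place of $\Psi_0$. The events on which that inequality fails increase as $\epsilon\downarrow0$, so we may pass to the limit.
\end{IEEEproof}

\subsection{Balanced pencils}

A unitary change of the variables $X_1,\dots,X_g$ preserves the law of $G$ and the $*$-distribution of $c$. Since $\dim\Mat_D=D^2$, such a change makes all but $D^2$ of the matrices $A_1,\dots,A_g$ vanish. In proving Theorem~\ref{Thm:Pencil} we may therefore take $g=D^2$, and we do so in this subsection and the next. Call $L$ \emph{balanced} if
\begin{equation*}
\sum_{i=0}^gA_iA_i^*=\sum_{i=0}^gA_i^*A_i=\I_D .
\end{equation*}
Balanced pencils form a compact semialgebraic set. By Jensen's inequality they satisfy $\Lambda(L)\leq0$.

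Part a) of the next lemma is the usual operator scaling argument. Part c) is a uniform version of the use of algebraicity in \cite{SS15}.

\begin{lemma}
\label{Lem:Balanced}
\begin{itemize}
\item[a)] If $\Lambda(L)>-\infty$, there are a balanced pencil $L'$ and $\lambda>0$ such that $\Lambda(L)\leq\Lambda(\lambda L')$ and $\det L(X)=\det(\lambda L'(X))$ for every matrix tuple $X$.
\item[b)] There is $\rho=\rho(D)\geq1$ such that, for every balanced $L$ and every $r\geq D$, some $X\in\Mat_r^g$ satisfies $\|X_i\|\leq\rho$ and $\|L(X)^{-1}\|\leq\rho$.
\item[c)] For balanced $L$ and $0<\epsilon\leq1$, we have $0\leq\Lambda_\epsilon(L)-\Lambda(L)\leq K\epsilon^{1/K}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
a) The action $A_i\mapsto UA_iV$ of ${\rm SL}_D\times{\rm SL}_D$ preserves $\det L(X)$ and, by (F3), $\Lambda(L)$. Let $L''$ minimize $\sum_{i=0}^g\|A_i\|_2^2$ on the closure of the orbit of $L$. It has the same determinants as $L$. The function $\Lambda$ is an infimum of continuous functions, so it is upper semicontinuous and $\Lambda(L'')\geq\Lambda(L)$. In particular $L''\neq0$. The first order conditions for the minimum say that both $\sum_iA_i''A_i''^*$ and $\sum_iA_i''^*A_i''$ are scalar. Their traces agree, so $L''=\lambda L'$ with $L'$ balanced.

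b) By (F4), $\sum_{i=0}^gA_i\otimes T_i$ is invertible for some $T_i\in\Mat_r$. After a small perturbation $T_0$ is invertible too, and then $L(X)$ is invertible for $X_i=T_iT_0^{-1}$. The same $X$ works for nearby pencils. Compactness gives one $\rho$ for all $D\leq r<2D$, and direct sums give the larger sizes.

c) Put
\begin{equation*}
\nu(L,\epsilon)=\epsilon\,\partial_\epsilon\Lambda_\epsilon(L)=2(\Tr\otimes\varphi)\,\epsilon^2\big(\epsilon^2+L(c)L(c)^*\big)^{-1}.
\end{equation*}
By b) and (F3), $L(c)^*$ has trivial kernel. So $\nu(L,\epsilon)$ decreases to $0$ as $\epsilon\downarrow0$. By Dini's theorem, this convergence is uniform over balanced pencils.

Also $\nu=\epsilon\Tr J$, where $J$ is the unique solution with $J+J^*>0$ of \eqref{eq:Dyson} for $N=s=1$ and $M=A_0$. Hence $\nu$ is semialgebraic, and so is $\max_L\nu(L,\epsilon)$. By (F5) this maximum is at most $K\epsilon^{1/K}$. Integrating against ${\rm d}\epsilon/\epsilon$ proves c).
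\end{IEEEproof}

\subsection{Compensating for small singular values}

We use the standard linearization identity
\begin{equation}
\label{eq:Chain}
\det\begin{pmatrix}M&Y_0&&\\&\I&-Y_1&\\&&\ddots&\ddots\\-Y_l&&&\I\end{pmatrix}=\det(M+Y_0Y_1\cdots Y_l),\qquad l\geq1.
\end{equation}
Here there are $l$ identity blocks, and the superdiagonal is $Y_0,-Y_1,\dots,-Y_{l-1}$. The identity follows by taking a Schur complement. Several such chains can be attached to the same $M$, and their products then add.

\begin{lemma}
\label{Lem:Border}
There is $K=K(D)$ with the following property. Let $L$ be balanced, let $N'$ be a positive multiple of $D$, and let $0<\epsilon\leq1/(KN')$. Let $X\in\Mat_{N'}^g$ satisfy $\|X_i\|\leq1/\epsilon$, and suppose that $L(X)$ has at most $n$ singular values below $\epsilon$. Then, for every integer $m\geq K(n+1)$, there is $X^+\in\Mat_{N'+m}^g$ with upper left corner $X$ and entries of modulus at most $\epsilon^{-K}$ such that
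\begin{equation*}
|\det L(X^+)|^2\geq K^{-m}\det\big(\epsilon^6+L(X)L(X)^*\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a pencil with constant term $\I$.} Let $\tilde L$ be the pencil of size $D^2$ with coefficients
\begin{equation*}
\tilde A_0=A_0\otimes\I_D,\qquad\tilde A_j=D^{-1/2}A_i\otimes E_{a,b}\quad\text{for }j=(i,a,b).
\end{equation*}
These again satisfy $\sum_j\tilde A_j\tilde A_j^*=\sum_j\tilde A_j^*\tilde A_j=\I$, where the sums include $j=0$. Put $p=N'/D$ and write $X_i=D^{-1/2}\sum_{a,b}E_{a,b}\otimes Y_{(i,a,b)}$ with $Y_j\in\Mat_p$. Then $L(X)=\tilde L(Y)$.

By Lemma~\ref{Lem:Balanced}b) with $r=D$, there are scalars $|y_j|\leq\sqrt D\rho$ such that $T=\tilde L(y)$ satisfies $\|T^{-1}\|\leq\rho$. For $j\neq0$ set $B_j=T^{-1}\tilde A_j$ and $Z_j=Y_j-y_j\I$. Then
\begin{equation}
\label{eq:Monic}
L(X)=(T\otimes\I_p)\,M_B(Z),\qquad M_B(Z):=\I+\sum_{j\neq0}B_j\otimes Z_j .
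\end{equation}
Let $\mathcal K$ consist of the zero tuple and of all tuples $B$ that arise from a balanced $L$ and a point $y$ satisfying the two bounds above. This set is compact and semialgebraic, and it depends only on $D$.

\emph{Step 2: the unital algebra $\mathcal C$ generated by any $B\in\mathcal K$ is closed under adjoints.} This is clear for $B=0$. Otherwise $\tilde A_j\mathcal C\subset T\mathcal C$ for all $j$. This includes $j=0$, because $T^{-1}\tilde A_0=\I-\sum_jy_jB_j$. Let the $\tilde A_j$ act on the Hilbert space $\Mat_{D^2}$ by left multiplication, and let $\pi,\pi'$ be the orthogonal projections onto $\mathcal C$ and $T\mathcal C$. Then
\begin{equation*}
\sum_j\|\pi'\tilde A_j\pi\|_2^2=\sum_j\|\tilde A_j\pi\|_2^2=\dim\mathcal C=\dim T\mathcal C=\sum_j\|\pi'\tilde A_j\|_2^2 .
\end{equation*}
So $\pi'\tilde A_j(1-\pi)=0$, which means that $\tilde A_j^*T\mathcal C\subset\mathcal C$. Hence $\tilde A_j^*T$ and $T^*T$ belong to $\mathcal C$, and so does $B_j^*=(\tilde A_j^*T)(T^*T)^{-1}$.

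The nonempty words in $B$ span an ideal of the finite dimensional $C^*$-algebra $\mathcal C$. This ideal is $e\mathcal C$ for a central projection $e$. It equals its own square, so it is spanned by the words of length at least two. The spans of the words with length in $[2,k]$ stop growing as soon as two consecutive ones agree. Let $\mathcal W$ be the set of words with length in $[2,D^4+2]$. It follows that the map
\begin{equation*}
\Gamma_B:\C^{\mathcal W}\to\Mat_{D^2},\qquad\Gamma_B(t)=\sum_{w\in\mathcal W}t_w\,w(B),
\end{equation*}
has range $e\mathcal C$.

\emph{Step 3: a well conditioned tuple near $B$.} We show that for $B\in\mathcal K$ and $0<\delta\leq1/2$ there are $B'\in\mathcal K$ and $\kappa\in[\delta^K,1]$ such that $|B-B'|\leq\delta\kappa$ and every nonzero singular value of $\Gamma_{B'}$ is at least $\kappa$.

For $0\leq r\leq D^4$, let $\mathcal K_r$ be the set of tuples in $\mathcal K$ for which $\Gamma$ has rank at most $r$. It is compact and contains $0$, and $\mathcal K_{D^4}=\mathcal K$. By (F5) there are $\alpha,K_0\geq1$, depending only on $D$, such that
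\begin{equation*}
\dist(B',\mathcal K_{r-1})^\alpha\leq K_0\,\sigma_r(\Gamma_{B'})\qquad(B'\in\mathcal K,\ 1\leq r\leq D^4).
\end{equation*}
Define $\kappa_0=1$ and $\kappa_r=(\delta\kappa_{r-1}/2)^\alpha/K_0$. Take the least $r$ with $\dist(B,\mathcal K_r)\leq\delta\kappa_r$. Let $B'$ be a nearest point of $\mathcal K_r$, and put $\kappa=\kappa_r$. If $r=0$, there are no nonzero singular values. If $r\geq1$, then $\dist(B',\mathcal K_{r-1})\geq\delta\kappa_{r-1}-\delta\kappa_r\geq\delta\kappa_{r-1}/2$. Hence $\sigma_r(\Gamma_{B'})\geq\kappa_r$, as required.

\emph{Step 4: a perturbation of low rank.} Apply Step 3 with $\delta=\epsilon^5$. Put $M=M_B(Z)$ and $M'=M_{B'}(Z)$. By the choice of the constant in the statement, $\epsilon$ may be assumed small in terms of $D$. Since $\|Z_j\|\leq K/\epsilon$, we have $\|M-M'\|\leq\epsilon^3$. By \eqref{eq:Monic}, $M$ has at most $n$ singular values below $\epsilon/\|T\|$, and $\|T\|\leq K$. Thus $M'$ has at most $n$ singular values below $\epsilon^2$.

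Let $\mathcal C'$ and $e'$ be the objects of Step 2 for $B'$. In the finite dimensional $C^*$-algebra $\mathcal C'\otimes\Mat_p$, write $M'=V|M'|$ with $V$ unitary, and put
\begin{equation*}
W'=V(\epsilon^2-|M'|)_+ .
\end{equation*}
Then $W'$ has rank at most $n$ and norm at most $1$, and $\sigma_k(M'+W')=\max\{\sigma_k(M'),\epsilon^2\}$. Since $M'$ is the identity on the range of $(1-e')\otimes\I_p$, we have $W'\in e'\mathcal C'\otimes\Mat_p$.

Applying the pseudoinverse of $\Gamma_{B'}$ to the first tensor factor, we obtain $W'=\sum_{w\in\mathcal W}w(B')\otimes R_w$. Each $R_w$ is a linear combination of the $p\times p$ blocks of $W'$. It has rank at most $D^4n$ and norm at most $K/\kappa$. Set $W=\sum_ww(B)\otimes R_w$. Then $\|W-W'\|\leq K|B-B'|/\kappa\leq\epsilon^3$, and therefore
\begin{equation*}
\sigma_k(M+W)\geq\max\{\sigma_k(M),\epsilon^2\}-3\epsilon^3\geq(1-3\epsilon)\max\{\sigma_k(M),\epsilon^2\}.
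\end{equation*}
On the other hand, \eqref{eq:Monic} gives
\begin{equation*}
\det\big(\epsilon^6+L(X)L(X)^*\big)\leq|\det T|^{2p}\det(\rho^2\epsilon^6+MM^*)\leq|\det T|^{2p}\prod_k(1+\rho^2\epsilon^2)\max\{\sigma_k(M),\epsilon^2\}^2 .
\end{equation*}
There are $DN'$ singular values and $\epsilon\leq1/(KN')$. For $K$ large it follows that
\begin{equation}
\label{eq:Lifted}
\det\big(\epsilon^6+L(X)L(X)^*\big)\leq2\,|\det T|^{2p}\,|\det(M+W)|^2 .
\end{equation}

\emph{Step 5: new rows and columns.} Use the singular value decomposition of each $R_w$ to write $W$ as a sum of at most $Kn$ terms
\begin{equation*}
B_{j_0}B_{j_1}\cdots B_{j_l}\otimes\xi\zeta^*,\qquad1\leq l\leq K,\quad|\xi|,|\zeta|\leq K/\kappa .
\end{equation*}
For each term, adjoin new basis vectors $v_1,\dots,v_l$ to $\C^p$ and extend the $Z_j$ by zero. Add $\xi v_1^*$ to $Z_{j_0}$, add $-v_kv_{k+1}^*$ to $Z_{j_k}$ for $1\leq k<l$, and add $-v_l\zeta^*$ to $Z_{j_l}$. The resulting tuple $Z^+$ has size $p+p'$ with $p'\leq Kn$, and its corner is $Z$. By \eqref{eq:Chain}, $\det M_B(Z^+)=\det(M+W)$.

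Undo the substitutions of Step 1 and reorder the basis. This gives a tuple of size $N'+Dp'$, with corner $X$, at which the determinant of $L$ is $(\det T)^{p+p'}\det(M+W)$. Let $X^+$ be its direct sum with a tuple of size $m-Dp'\geq D$ from Lemma~\ref{Lem:Balanced}b). Then
\begin{equation*}
|\det L(X^+)|\geq\rho^{-Dm}|\det T|^{p}\,|\det(M+W)|,
\end{equation*}
and the entries of $X^+$ have modulus at most $\epsilon^{-K}$. The lemma follows from \eqref{eq:Lifted}.
\end{IEEEproof}

\subsection{Proofs of the theorems}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Pencil}]
Apply \eqref{eq:Upper} with $M=A_0\otimes\I_N$, for which $\Psi_0(1,M)=N\Lambda(L)$. If $\Lambda(L)=-\infty$, letting $x\to\infty$ shows that $u=-\infty$ almost surely. Otherwise \eqref{eq:Upper} bounds $(u-N\Lambda(L))_+$ as required, both in mean and in probability. It remains to bound $(N\Lambda(L)-u)_+$. By Lemma~\ref{Lem:Balanced}a) and homogeneity, we may assume that $L$ is balanced. Write $\Lambda=\Lambda(L)\leq0$.

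We begin with a crude bound. The polynomial $\det L(G)$ has degree at most $DN$ in the standard Gaussian entries of $\sqrt N\,G$. By Lemma~\ref{Lem:Balanced}b), its modulus is at least $\rho^{-DN}$ at a point of norm at most $KN$. So (F6) gives
\begin{equation}
\label{eq:Crude}
\Prob\big(N\Lambda-u>KN(\log N+x)\big)\leq e^{-x},\qquad x>0 .
\end{equation}
This proves the probability bound when $N$ is bounded in terms of $D$ and $a$. We may thus assume that $N$ is large.

By Lemma~\ref{Lem:Balanced}c), fix $b=b(D)\geq3$ such that $N(\Lambda_\eta(L)-\Lambda)\leq K$ for all $\eta\leq N^{1-b}$. Put $\epsilon=N^{-b}$. For an integer $m\leq\log N$, let $N'=N-m$ and let $X$ be the $N'\times N'$ upper left corner of $G$. It is $\sqrt t$ times a Ginibre tuple of size $N'$, where $t=N'/N$. Set $u_\eta=\log\det(\eta^2+L(X)L(X)^*)$.

For $\eta\in\{N\epsilon,\epsilon^3\}$, apply \eqref{eq:Ito} to $\Psi_\eta$ in dimension $N'$, with $s=\eta^2/N$. By \eqref{eq:ds}, removing $s$ from either time argument changes $\Psi_\eta$ by at most $D$. Replacing the time $t$ by $1$ changes it by at most $DN'\log(N/N')\leq Dm$. Hence there is $K_1=K_1(D,a)$, not depending on $m$, such that with probability at least $1-N^{-a}/3$,
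\begin{equation}
\label{eq:TwoScales}
|u_\eta-N'\Lambda|\leq K_1\log N\qquad\text{for }\eta=N\epsilon\text{ and }\eta=\epsilon^3 .
\end{equation}
Every singular value of $L(X)$ makes a nonnegative contribution to $u_{N\epsilon}-u_{\epsilon^3}$. One that is below $\epsilon$ contributes at least $\log(N^2/2)\geq\log N$. So on the event \eqref{eq:TwoScales} at most $n=\lceil2K_1\rceil$ singular values are below $\epsilon$.

Now choose the least $m$ allowed by Lemma~\ref{Lem:Border} for this $n$ such that $D$ divides $N-m$. It is bounded in terms of $D$ and $a$. For large $N$ we have $m\leq\log N$, the condition on $\epsilon$ in that lemma holds, and $\max_i\|X_i\|\leq1/\epsilon$ with probability at least $1-N^{-a}/3$.

Condition on a corner $X$ that satisfies this norm bound and \eqref{eq:TwoScales}. The other entries of $G$ occupy $Dm$ rows and $Dm$ columns of $L(G)$. Thus $\det L(G)$ has degree at most $2Dm$ in them. Lemma~\ref{Lem:Border} supplies a point of norm at most $N^K$ at which $|\det L|^2\geq K^{-m}\exp(u_{\epsilon^3})$. By (F6), with conditional probability at least $1-N^{-a}/3$,
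\begin{equation*}
u\geq u_{\epsilon^3}-K\log N\geq N'\Lambda-K\log N\geq N\Lambda-K\log N .
\end{equation*}
This proves the probability bound. Finally, \eqref{eq:Crude} shows that $(N\Lambda-u)_+$ has $L^2$ norm at most $KN\log N$. The bound in mean follows from the case $a=2$ and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Ergodic}]
Let $W_1,W_2,W_3$ be independent $dN\times dN$ matrices, independent of $G$, with i.i.d.\ circularly symmetric Gaussian entries of variance $1/N$. Each is a pencil of size $d$ in $d^2$ further Ginibre matrices. Denote the enlarged Ginibre tuple by $G'$. For $Q\in\mathcal Q_{dN}\cup\{0\}$, define
\begin{equation*}
\Sigma_Q=\I+FF^*+PHQH^*,\qquad\Xi_Q=W_1+FW_2+h(G)(NPQ)^{1/2}W_3 .
\end{equation*}
Given $G$, the columns of $\Xi_Q$ are independent Gaussian vectors with covariance $\Sigma_Q/N$. So $V_Q=\Sigma_Q^{-1/2}\Xi_Q$ has the law of $W_1$, and
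\begin{equation}
\label{eq:Square}
\iota_N(Q)=\log|\det\Xi_Q|^2-\log|\det\Xi_0|^2-\log|\det V_Q|^2+\log|\det V_0|^2 .
\end{equation}

Apply \eqref{eq:Chain} to $\Xi_Q$, with $M=W_1$. A product of $k$ factors in $f$ requires $k$ new block rows, and one in $h$ requires $k+1\leq2k$. After padding with identity blocks we obtain
\begin{equation}
\label{eq:Lin}
\det\Xi_Q=\det\big(M_Q+A(G')\big),\qquad A_i\in\Mat_D,\quad D=d(2q+1).
\end{equation}
The matrix $M_Q$ is deterministic. Its blocks are $\pm(NPQ)^{1/2}$ or belong to $\Mat_d\otimes\I_N$.

For $Q=Q_\Phi$ with $\Phi\in\mathcal Q_d\cup\{0\}$, we have $(NPQ)^{1/2}=(P\Phi)^{1/2}\otimes\I_N$. The matrix in \eqref{eq:Lin} is then $L_\Phi(G')$ for a pencil $L_\Phi$ of size $D$ that does not depend on $N$. Likewise, $W_1$ padded with identity blocks is a pencil of size $D$. All these determinants are nonzero almost surely, so the corresponding values of $\Lambda$ are finite. Apply Theorem~\ref{Thm:Pencil} to the four terms of \eqref{eq:Square}. The centerings of the last two cancel, and hence
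\begin{equation}
\label{eq:Close}
\big|\iota_N(Q_\Phi)-N(\Lambda(L_\Phi)-\Lambda(L_0))\big|\leq K\log N,
\end{equation}
both in mean and with probability at least $1-N^{-a}$.

To identify the centering, keep the coefficients, $P$ and $\Phi$ fixed and let $N\to\infty$. By (F1), the mean eigenvalue distribution of $\Sigma_{Q_\Phi}$ converges in moments to the distribution of $1+\mathbf F\mathbf F^*+P\mathbf H\Phi\mathbf H^*$, which is compactly supported. These distributions live on $[1,\infty)$, so their logarithmic moments converge too. Therefore $\Lambda(L_\Phi)-\Lambda(L_0)=d\,\iota_\infty(\Phi)$, and \eqref{eq:EachPhi} follows.

Finally we use the averaging argument of \cite{DP17,Di16}. For a unitary $U$, the substitution $G_i\mapsto UG_iU^*$ preserves the law of $G$ and conjugates $H$ and $F$ by $\I_d\otimes U$. So the concave function $Q\mapsto\E\,\iota_N(Q)$ is invariant under this conjugation. Averaging over Haar measure replaces $Q$ by $Q_\Phi$ with $\Phi=\Tr_NQ$. Hence $C_N=\max_\Phi\E\,\iota_N(Q_\Phi)$, and both remaining assertions follow from \eqref{eq:EachPhi}.
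\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Outage}]
Inequality \eqref{eq:Direct} is contained in \eqref{eq:Close}. To prove \eqref{eq:Converse}, fix $N$ and $Q$, and keep the notation of \eqref{eq:Lin}. Let $L^Q$ be the pencil of size $DN$ with constant term $M_Q$ and coefficients $N^{-1/2}A_i\otimes E_{a,b}$. By definition, $\Lambda(L^Q)=\Psi_0(1,M_Q)$.

Evaluate $L^Q$ at Ginibre matrices of size $k$. The result is the matrix in \eqref{eq:Lin} for block size $Nk$ and covariance $Q\otimes\I_k/k$. Taking expectations in \eqref{eq:Square} for that block size gives
\begin{equation*}
\E\log|\det L^Q|^2\leq C_{Nk}+\E\log|\det L_0|^2,
\end{equation*}
where $L_0$ is evaluated at Ginibre matrices of size $Nk$. Divide by $k$ and let $k\to\infty$, with $N$ fixed. Theorems~\ref{Thm:Ergodic} and~\ref{Thm:Pencil} yield
\begin{equation*}
\Psi_0(1,M_Q)\leq dN\,C_\infty+N\Lambda(L_0).
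\end{equation*}
Now return to block size $N$. The bound \eqref{eq:Upper} holds for every deterministic $M$, with constants depending only on $D$. Use it for the first term of \eqref{eq:Square}, and use Theorem~\ref{Thm:Pencil} for the other three. This gives \eqref{eq:Converse}. The statement about $C_{N,\delta}$ follows from its definition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:Sharp}]
Write $G=G_1$ and $u=\log|\det G|^2$. By the Gram--Schmidt process, $u$ has the law of $\sum_{k=1}^N\log(\gamma_k/N)$, where the $\gamma_k$ are independent Gamma variables of shape $k$. With $\psi$ the digamma function,
\begin{equation*}
\E u=N\psi(N+1)-N-N\log N=-N+\tfrac12+o(1).
\end{equation*}
As $P\to\infty$, we have $C_N-N\log P\to\E u$. Also $C_\infty-\log P\to-1$, the logarithmic moment of the Marchenko--Pastur law. This proves the first assertion.

The variable $\sum_{k=1}^N\log(\gamma_k/N)-\log\gamma_1$ is independent of $\gamma_1$. It has mean $-N+O(1)$ and variance $\sum_{k=2}^N\psi'(k)=O(\log N)$. Also $\Prob(\gamma_1<8N^{-a})\geq4N^{-a}$ for large $N$. By Chebyshev's inequality, $\Prob(u<r)\geq2N^{-a}$ for some $r=-N-a\log N+O(\sqrt{\log N})$.

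For $P\geq1$ and $Q\in\mathcal Q_N$, expand the determinant in powers of $P$ and use $\det(NQ)\leq1$. This gives
\begin{equation*}
\iota_N(Q)\leq N\log P+\log\big(e^u+P^{-1}(1+N\|G\|^2)^N\big).
\end{equation*}
The right side does not depend on $Q$. So for large $P$, every $Q$ has outage probability greater than $N^{-a}$ at the rate $N\log P+r$. The second assertion follows.
\end{IEEEproof}

\section{Free probability theory and other tools}
\label{App:Tools}

\begin{itemize}
\item[(F1)] Independent Ginibre matrices converge in $*$-distribution to a free circular family \cite{Vo91}. Consequently, a unitary change of variables preserves the $*$-distribution of such a family. By cutting large Ginibre matrices into blocks, one also sees that if $(c_i^{ab})$ is a free circular family, then so are the matrices $N^{-1/2}(c_i^{ab})_{a,b=1}^N$ with respect to $\tr\otimes\varphi$.

\item[(F2)] Let the matrices $S_k$ be selfadjoint, let $\Theta(Y)=\sum_kS_kYS_k$, and let $b+b^*>0$. Then $J=({\rm id}\otimes\varphi)(b+\ii\sum_kS_k\otimes\mathbf s_k)^{-1}$ is the unique solution of $(b+\Theta(J))J=\I$ with $J+J^*>0$ \cite{HRS07}.

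\item[(F3)] The Fuglede--Kadison determinant is multiplicative and equals one on unipotent triangular matrices \cite{FK52}. A pencil that is invertible at some matrix tuple is full, meaning that it does not factor through a smaller size over the free algebra. The value of a full pencil at a free semicircular family has trivial kernel, as does its adjoint \cite[Theorem 1.1]{MSY23}. Taking real and imaginary parts, the same holds for a free circular family.

\item[(F4)] A balanced tuple has minimal norm in its ${\rm SL}_D\times{\rm SL}_D$ orbit \cite{KN79}, so its orbit closure does not contain $0$. If $D\geq2$ and the orbit closure of $(A_0,\dots,A_g)$ does not contain $0$, then for every $r\geq D-1$ there are $T_i\in\Mat_r$ with $\det\sum_iA_i\otimes T_i\neq0$ \cite[Theorem 1.8]{DM17}.

\item[(F5)] Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic. Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|^\alpha\leq K_0|f_1|$ for some $\alpha,K_0\geq1$ (\L ojasiewicz's inequality). A bounded semialgebraic function on $(0,1]$ that tends to $0$ at $0$ is at most $K\epsilon^{1/K}$ for some $K$. See \cite[Chapter 2]{BCR98}.

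\item[(F6)] Let $p$ be a polynomial of degree at most $k$ in $z\in\C^n$, and let $\gamma$ be a standard complex Gaussian vector. Carbery and Wright \cite[Theorem 8]{CW01} proved that $\Prob\big(|p(\gamma)|<t^k(\E|p(\gamma)|^2)^{1/2}\big)\leq K_*kt$ for $t>0$, with $K_*$ absolute. The monomials are orthogonal, so the Cauchy--Schwarz inequality gives $|p(z)|^2\leq\E|p(\gamma)|^2\sum_{j\leq k}|z|^{2j}/j!$. Hence, for every $z$,
\begin{equation*}
\Prob\big(|p(\gamma)|<t^k(1+|z|^2)^{-k/2}|p(z)|\big)\leq K_*kt .
\end{equation*}
\end{itemize}

\end{document}
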